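# SHARP CONTINUITY THRESHOLDS FOR GENERALIZED DOUBLE PARETO SHRINKAGE WITH UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* With orthonormal predictors and a fixed error variance, the generalized double Pareto prior gives a continuous thresholding rule when $\eta^2=\alpha+1$. We determine how much of this survives when the posterior is also maximized over the variance, in linear models of full column rank with $n>p$. For $\alpha p<n+2$, we give an inequality that is necessary and sufficient, design by design, for the joint mode to be continuous in the response. For orthonormal designs it reads $\eta^2\ge(\alpha+1)[1+p(\alpha+1)/\{2(n+p+2)\}]$. For every $\alpha$, the condition $\eta^2\lambda_{\min}(X'X)\ge2(\alpha+1)$ suffices, and no smaller universal constant can replace $2$. This follows from a unimodality theorem for scaled priors that need not be log-concave. We also bound the bias of other penalties from below. For orthonormal designs and continuous rules with a threshold $t$ such that $pt^2>n+p+2$, joint continuity excludes exact unbiasedness, and joint unimodality forces essentially the shrinkage of the nonnegative garrote.

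*Key words and phrases:* Continuity, heavy tails, maximum a posteriori estimation, nonnegative garrote, thresholding rule, unimodality, unknown variance.

## 1. Introduction

Fan and Li (2001) ask three things of a penalized estimator: sparsity, near-unbiasedness, and continuity in the data. When the error variance is fixed, continuity is well understood. Antoniadis and Fan (2001) and Fan and Li (2001) treat orthonormal designs, and Zhang (2010) ties continuity under a full-rank design to convexity of the penalized loss.

Less is known when the variance is estimated along with the coefficients. Park and Casella (2008) showed that a Laplace prior scaled by $\sigma$ gives a unimodal joint posterior, since the log-posterior is concave in $(\beta/\sigma,1/\sigma)$. The same coordinates are used by Städler, Bühlmann, and van de Geer (2010), Sepehri (2016), and Shimamura and Kawano (2019). These arguments rest on a convex penalty, and so do not cover polynomial tails. Sun and Zhang (2012) estimate the noise level through a different joint criterion, and Moran, Ročková, and George (2019) study how scaling the prior by $\sigma$ distorts the variance estimate.

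Armagan, Dunson, and Lee (2013) introduced the generalized double Pareto (GDP) prior. Their Proposition 4 shows that, for fixed $\sigma$ and orthonormal predictors, the choice $\eta=\sqrt{\alpha+1}$ gives a continuous rule. The GDP(MAP) estimator of their Section 4.4, however, maximizes over $\beta$ and $\sigma^2$ together, under a general design. We ask how far their continuity result extends to this estimator, and how far its bias could be lowered by another prior. We know of no earlier necessary and sufficient condition for joint continuity under a heavy-tailed thresholding prior.

For designs of full column rank with $n>p$, we obtain (i) an exact criterion for continuity of GDP(MAP) when $\alpha p<n+2$, a range that always contains the default $\alpha=1$, (ii) an extension of the Park–Casella theorem to priors that are not log-concave, (iii) the worst-case threshold over designs, exactly in that range and asymptotically beyond it, (iv) a proof that the orthonormal calibration $\eta=\sqrt{\alpha+1}$ is discontinuous whenever $\alpha<n+p+1$, whichever local mode is reported, and (v) a lower bound on the bias of continuous rules with large thresholds, which the garrote asymptotically attains and a recalibrated GDP prior misses by a factor of two.

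## 2. Joint Maximum a Posteriori Estimation

Let $y=X\beta+\epsilon$ with $\epsilon\sim\mathrm N(0,\sigma^2I_n)$. Throughout, $X$ has rank $p<n$ and $y$ ranges over the set $\mathcal Y$ of vectors outside the column space of $X$. Write $A=X'X$, $\hat\beta=A^{-1}X'y$, and $R=\|y-X\hat\beta\|^2>0$. We take
$$\pi(\beta\mid\sigma)\propto\sigma^{-p}\exp\Big\{-\sum_{j}P(\beta_j/\sigma)\Big\},\qquad \pi(\sigma^2)\propto1/\sigma^2 .$$
The penalty $P$ is even, has $P(0)=0$, and is nondecreasing and continuously differentiable on $[0,\infty)$. Let $t=P'(0+)$.

Put $\phi=\beta/\sigma$, $\rho=1/\sigma$, and $N=n+p+2$. Up to a constant, the negative log-posterior density of $(\beta,\sigma^2)$ is
$$F(\phi,\rho)=\tfrac12(\phi-\rho\hat\beta)'A(\phi-\rho\hat\beta)+\tfrac12\rho^2R-N\log\rho+\sum_jP(\phi_j).\tag{2.1}$$
A point is *stationary* if all directional derivatives of $F$ there are nonnegative. With $g=A(\rho\hat\beta-\phi)$, this means
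$$g_j=P'(\phi_j)\ \text{ if }\phi_j\ne0,\qquad |g_j|\le t\ \text{ if }\phi_j=0,\qquad \rho\hat\beta'g+\rho^2R=N.\tag{2.2}$$
Every local mode is stationary.

We call the posterior *unimodal* if $F$ has exactly one stationary point for every $y\in\mathcal Y$. We call the joint mode *continuous* if some choice of a global minimizer of $F$ is continuous on $\mathcal Y$. The sublevel sets of $F$ are compact, locally uniformly in $y$. Hence global minimizers exist, limits of minimizers are minimizers, and unimodality implies continuity.

The GDP prior has $P(\phi)=c\log(1+|\phi|/\eta)$, with $\alpha,\eta>0$ and $c=\alpha+1$. For this prior we write
$$\nu=\frac Nc,\qquad \omega=\frac{\eta^2\lambda_{\min}(A)}{c},\qquad w=\frac{\eta}{\eta+|\phi|}.$$
The calibration of Armagan, Dunson, and Lee (2013) is $A=I$ and $\omega=1$. Note that $\nu>p$ is the same as $\alpha p<n+2$.

Call $P$ *regular* if $\phi+P'(\phi)$ is strictly increasing on $(0,\infty)$. Then $\phi^2/2+P(\phi)$ is strictly convex, and
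$$M(x)=\min_\phi\{(x-\phi)^2/2+P(\phi)\}$$
has a unique minimizer $x-b(x)$. This is the fixed-variance thresholding rule, and it is continuous. Its shrinkage, or bias in the sense of Fan and Li (2001), is $b=M'$. We have $b(x)=x$ on $[0,t]$, and $b(x)=P'(\phi)$ at $x=\phi+P'(\phi)$ for $\phi>0$. Set $\psi(x)=xb(x)$.

If $A=I$ and $P$ is regular, minimizing (2.1) over $\phi$ leaves
$$L(\rho)=\sum_jM(\rho\hat\beta_j)+\tfrac12\rho^2R-N\log\rho,\qquad \rho L'(\rho)=\sum_j\psi(\rho\hat\beta_j)+\rho^2R-N.\tag{2.3}$$
The stationary points, local minima, and global minima of $F$ correspond to those of $L$. Since $\psi\ge0$, all of them satisfy $\rho^2\le N/R$.

When $A=I$, the GDP penalty is regular exactly for $\omega\ge1$. Then $t^2=c/\omega$, and for $x>t$ we have $x=\eta(1-w+w^2/\omega)/w$, $b=cw/\eta$, and $b'=-w^2/(\omega-w^2)$. Therefore
$$\psi(x)=c\Big(1-w+\frac{w^2}{\omega}\Big),\qquad \Gamma(x):=2\psi(x)-x\psi'(x)=\frac{(2-w)\,\psi(x)}{1-w^2/\omega}.\tag{2.4}$$
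Here $w$ decreases from $1$ to $0$ as $x$ increases from $t$ to $\infty$. In particular $\psi\le c$ everywhere, $\Gamma(\infty)=2c$, and $\Gamma(t+)=c/(\omega-1)$, with $1/0=\infty$.

## 3. Continuity

### 3.1. An Exact Criterion

**Theorem 1.** *Under the GDP prior with $\alpha p<n+2$, the following are equivalent for a given design $X$.*

1. *The posterior is unimodal.*
2. *The joint mode is continuous.*
3. *For every $v\in\mathbb R^p$,*
$$\eta^2\|Xv\|^2+2(n+p+2)\ \ge\ (\alpha+1)\sum_{j=1}^p\max\{2,\ v_j^2+2|v_j|\}.\tag{3.1}$$

The proof is in Section 7. It works in the natural parameters $(\beta/\sigma^2,1/\sigma^2)$, where the data enter $F$ only through a linear term. The quadratic terms of (3.1) alone give the fixed-variance convexity condition $\omega\ge1$. The remaining terms are the cost of estimating $\sigma$.

**Corollary 1.** *Let $\alpha p<n+2$, and let $e$ be a unit eigenvector for $\lambda_{\min}(A)$. Continuity of the joint GDP mode requires $\omega\ge1+\|e\|_1^2/(2\nu)$, and it holds if $\omega\ge1+p/(2\nu)$. For $A=I$, it holds if and only if*
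$$\eta^2\ \ge\ (\alpha+1)\Big\{1+\frac{p(\alpha+1)}{2(n+p+2)}\Big\}.$$

*Proof.* Taking $v=re$ in (3.1) gives $(\omega-1)r^2-2r\|e\|_1+2\nu\ge0$ for all $r>0$, which is the necessary condition. If $\omega\ge1+p/(2\nu)$, then $\omega v_j^2+2\nu/p$ is at least $v_j^2+2|v_j|$, and it is also at least $2$. Summing over $j$ gives (3.1). For $A=I$ we may take $e=p^{-1/2}(1,\dots,1)'$. ∎

### 3.2. A Condition Free of the Dimensions

The next result applies to any penalty as in Section 2, and its hypothesis does not involve $n$ or $p$.

**Theorem 2.** *Suppose that $X'X\succeq\lambda I$ for some $\lambda>0$, and that*
$$\phi P'(\phi)+P'(\phi)^2/\lambda\quad\text{is nondecreasing on }(0,\infty).\tag{3.2}$$
*Then the posterior is unimodal and the joint mode is continuous.*

For orthonormal designs and $\lambda=1$, this can be read from (2.3). The substance of the theorem, proved in Section 7, is that correlation among the predictors requires nothing beyond the eigenvalue bound.

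**Remark 1.** Every convex $P$ satisfies (3.2), which recovers the Park–Casella theorem in our setting. For the GDP prior, the function in (3.2) is $c(1-w)+c^2w^2/(\lambda\eta^2)$. It is nonincreasing in $w\in(0,1)$ exactly when $\lambda\eta^2\ge2c$. Thus $\omega\ge2$ suffices for all $\alpha$, $n$, and $p$.

**Remark 2.** For a Student density proportional to $(1+\phi^2/\xi^2)^{-(d+1)/2}$, put $u=\phi^2/(\xi^2+\phi^2)$. The function in (3.2) is $(d+1)u+(d+1)^2u(1-u)/(\lambda\xi^2)$, so the condition is $\lambda\xi^2\ge d+1$.

### 3.3. The Worst-Case Threshold

We now construct discontinuities that no choice of algorithm or starting value can remove, provided the output is stationary. The construction places $k$ coefficients near the threshold and makes $l$ others very large.

**Proposition 1.** *Consider the GDP prior with $A=I$ and $\omega\ge1$. Suppose that integers $k\ge1$ and $l\ge0$ satisfy $k+l\le p$ and*
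$$\frac k\omega<\nu-l<\frac{k}{2(\omega-1)}.\tag{3.3}$$
*Then no choice of a stationary point of $F$ is continuous on $\mathcal Y$.*

*Proof.* Let $\hat\beta$ have $k$ entries equal to $1$, $l$ entries equal to $B>1$, and the rest zero. Let $R$ vary over $(0,\infty)$. By (2.3), $\rho$ is stationary exactly when $R=r(\rho)$, where
$$r(\rho)=\{N-k\psi(\rho)-l\psi(B\rho)\}/\rho^2.$$
For $\rho>t$ we have $\rho^3r'(\rho)=k\Gamma(\rho)+l\Gamma(B\rho)-2N$. As $\rho\downarrow t$, this tends to $kc/(\omega-1)+l\Gamma(Bt)-2N$. By (3.3) and $\Gamma(\infty)=2c$, the limit is positive for large $B$. Fix such a $B$. Then $r$ is strictly increasing on some interval $[t,t+\varepsilon]$.

On $(0,t]$, the numerator of $r$ is at least $c(\nu-k/\omega-l)>0$. After decreasing $\varepsilon$, the function $r$ is therefore bounded away from zero on $(0,t+\varepsilon]$.

Suppose that $\tilde\rho(R)$ is a continuous choice of stationary point. It is injective, since $r(\tilde\rho(R))=R$, and hence strictly monotone. It tends to $0$ as $R\to\infty$, and it exceeds $t+\varepsilon$ for small $R$. Its inverse $r$ must then be strictly decreasing on $(0,t+\varepsilon]$, a contradiction. ∎

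Taking $\omega=1$, $k=1$, and $l=0$ settles the original calibration.

**Corollary 2.** *If $A=I$, $\eta=\sqrt{\alpha+1}$, and $\alpha<n+p+1$, then no choice of a local joint mode is continuous in $y$.*

Given $n$, $p$, and $\alpha$, let $\omega^*$ be the infimum of the numbers $\omega_0$ such that the joint GDP mode is continuous for every $(X,\eta)$ with $\omega\ge\omega_0$.

**Theorem 3.** *If $\nu>p$, then $\omega^*=1+p/(2\nu)$. If $1/2<\nu\le p$, then*
$$2-\frac1{k+1}\le\omega^*\le2,\qquad\text{where } k=\min(m,2p-m),\quad m=\lceil2\nu\rceil-1 .$$
*Consequently, if $\nu\to\infty$ and $p/\nu\to\gamma$, then $\omega^*\to1+\gamma/2$ for $\gamma<1$, and $\omega^*\to2$ for $\gamma>1$.*

*Proof.* The first claim is Corollary 1, and the upper bound is Remark 1. For the lower bound, put $\delta=2\nu-m\in(0,1]$ and $l=(m-k)/2=\max(0,m-p)$. Then $k\ge1$, $k+l\le p$, and $\nu-l=(k+\delta)/2$. Condition (3.3) becomes
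$$\frac{2k}{k+\delta}<\omega<1+\frac{k}{k+\delta}.$$
This interval is nonempty and lies in $(1,\infty)$. By Proposition 1, $\omega^*\ge1+k/(k+\delta)\ge2-1/(k+1)$. Finally, $k\to\infty$ when $\gamma>1$. ∎

The limiting threshold thus rises linearly from $1$ to $3/2$ and then jumps to $2$. The reason is visible in (2.4). A very large coefficient contributes about $c$ to the variance equation in (2.3), and almost nothing to its slope. Once $pc$ sufficiently exceeds $N$, such coefficients can take the place of the residual term $\rho^2R$, which otherwise stabilizes that equation.

## 4. Near-unbiasedness

The GDP rule shrinks a large observation $x$ by about $c/x$, whereas SCAD (Fan and Li (2001)) and MCP (Zhang (2010)) do not shrink it at all. For fixed $\sigma$, the GDP bias can therefore be removed without losing continuity. For the joint mode with a large threshold, it cannot.

**Theorem 4.** *Let $A=I$, and let $P$ be any regular penalty with $pt^2>N$. Put $t_N^2=t^2/(1+t^2/N)$.*

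1. *If the joint mode is continuous, then $\limsup_{x\to\infty}xb(x)\ge t_N^2$.*
2. *If there is only one local mode for every $y\in\mathcal Y$, then $b(x)\ge t_N^2/x$ for all $x\ge t$.*

*Conversely, for each $t>0$ there is a regular penalty with $b(x)=t^2/x$ for $x\ge t$ whose posterior is unimodal for every design with $X'X\succeq I$.*

*Proof.* Let $k=\lfloor N/t^2\rfloor+1$. Then $k\le p$, $kt^2>N$, and $N/k\ge t_N^2$. Let $\hat\beta$ have $k$ entries equal to $1$ and the rest zero, so that
$$\rho L'(\rho)=k\psi(\rho)+\rho^2R-N.$$
Since $\psi(t)=t^2$, we have $L'(t)>0$ for every $R$.

For the first item, suppose that $\limsup_{x\to\infty}\psi(x)<N/k$. Then $kM(\rho)-N\log\rho\to-\infty$ as $\rho\to\infty$, so $\min L\to-\infty$ as $R\to0$. Since $L(\rho)\ge-N\log\rho$, every global minimizer tends to $\infty$ as $R\to0$. Every global minimizer tends to $0$ as $R\to\infty$. A continuous choice would pass through $t$, which is never stationary.

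For the second item, suppose that $\psi(x_0)<N/k$ for some $x_0>t$. Then $L'(x_0)<0$ for small $R$. Since $L\to\infty$ at both ends of $(0,\infty)$, it has one local minimum in $(0,t)$ and another in $(x_0,\infty)$.

For the converse, take $P'(\phi)=\{(\phi^2+4t^2)^{1/2}-\phi\}/2$ for $\phi>0$. This penalty is regular and satisfies $\phi P'(\phi)+P'(\phi)^2=t^2$. Thus $xb(x)=t^2$ for $x\ge t$, and Theorem 2 applies. ∎

The extremal rule is the nonnegative garrote of Breiman (1995). Its thresholding and penalty forms are known; see Gao (1998) and Antoniadis (2007). The associated prior has tails of order $|\phi|^{-t^2}$ and is proper for $t>1$. The lower bound is asymptotically exact when $t^2=o(N)$. At the universal threshold $t=\sqrt{2\log p}$, it applies whenever $n+p+2<2p\log p$.

**Remark 3.** The regular SCAD and MCP penalties have $b(x)=0$ for large $x$. When they are used in (2.1) with $A=I$ and $pt^2>N$, their joint modes are discontinuous however small the concavity is made.

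**Remark 4.** Let $A=I$ and $pt^2>N$. The GDP prior with $\alpha+1=2t^2$ and $\eta=2t$ has threshold $t$ and $\omega=2$. Its posterior is unimodal, and (2.4) gives $t^2\le xb(x)<2t^2$ for $x\ge t$.

Regular GDP penalties cannot do much better. For $1\le\omega<2$, the minimum of $\psi$ on $[t,\infty)$ is attained at $w=\omega/2$ and equals $t^2\{1-(2-\omega)^2/4\}$. By Theorem 4, unimodality forces $\omega\ge2-2t/\sqrt N$. Since $xb(x)\to\omega t^2$, the factor of two relative to the garrote is unavoidable in this class when $t^2=o(N)$.

## 5. Examples

### 5.1. An Explicit Jump

Take $\alpha=3$ and $\eta=2$, one of the continuous rules plotted by Armagan, Dunson, and Lee (2013). Let $A=I$, $p\ge2$, $n=3p-2$, and $\hat\beta=(3,\dots,3)'$. Define
$$M_1(a)=\min_s\{(a-s)^2/2+\log(1+|s|)\},\qquad f(a)=M_1(a)+a^2/18-\log a .$$
For $R=p$, the profile $L(\rho)$ equals $4pf(3\rho/2)$ up to a constant.

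On $(0,1]$ we have $af'(a)=10a^2/9-1$. By (2.4), $aM_1'(a)$ has value $3/4$ and derivative zero at $a=3/2$. Thus $f$ has strict local minima at $3/\sqrt{10}$ and $3/2$. The corresponding modes are
$$\beta=0,\ \ \sigma^2=5/2,\qquad\text{and}\qquad\beta=(2,\dots,2)',\ \ \sigma^2=1 .$$
Their values of $F$ are $p\{2+2\log(5/2)\}$ and $p(1+4\log2)$. The second is smaller, so the global mode is nonzero at $R=p$. For large $R$ it is zero.

For any $R$, a nonzero local mode has equal coordinates, and the second-order condition for $L$ gives $\Gamma\le2c$. By (2.4), this is $w^2-5w+3\ge0$, so $w<0.7$ and
$$\beta_j=\frac{3(1-w)}{1-w+w^2}>1.$$
Hence, as $R$ varies with $\hat\beta$ fixed, all $p$ estimates jump together between zero and a value above one.

### 5.2. Data Drawn from the Model

The same two modes arise for typical data from a sparse model.

**Proposition 2.** *Let $A=I$ and $\eta=\sqrt{\alpha+1}$. Suppose that $\alpha\to\infty$, $k=\lfloor\nu\rfloor\to\infty$, and $k\le p<n$. Let $y\sim\mathrm N(X\beta^*,I_n)$, where $\beta^*$ has $k$ entries equal to $3\eta\sqrt{n/N}$ and the rest zero. For each $\varepsilon>0$, with probability tending to one, there are two local modes at which $N\sigma^2/n$ lies within $\varepsilon$ of $10$ and of $4$, respectively.*

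*Proof.* Here $t=\eta$ and $M(ta)=cM_1(a)$. Put $\rho=a\sqrt{N/n}/3$, with $a$ in a compact subset of $(0,\infty)$. Then $\rho$ is bounded.

Since $M$ is $t$-Lipschitz, the $k$ signal coordinates contribute
$$kcM_1(a)/N+O_p(kt/N)=M_1(a)+o_p(1)$$
to $L/N$. We also have $0\le x^2/2-M(x)\le x^2\mathbf 1\{|x|>t\}$, with $t\to\infty$ and $k=o(n)$. The null coordinates and the residual together therefore contribute $\rho^2\chi^2_{n-k}/(2N)+o_p(1)=a^2/18+o_p(1)$.

These errors are uniform in $a$. Up to an additive constant, $L/N$ thus converges to $f$ locally uniformly in probability. Both strict local minima of $f$ persist, and $N\sigma^2/n=9/a^2$. ∎

## 6. Discussion

Estimating the variance changes the trade-off among sparsity, bias, and continuity. A user of GDP(MAP) who wants a continuous estimator can set $\eta^2=2(\alpha+1)/\lambda_{\min}(X'X)$, or use the smaller value in Corollary 1 when $\alpha p<n+2$. With either choice, any descent algorithm whose limit points are stationary converges to the global mode. Theorem 4 also gives the logarithmic penalty a justification that is absent for fixed $\sigma$: at large thresholds, its bias of order $1/x$ is the smallest order compatible with joint continuity.

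For $\alpha p\ge n+2$, we have not obtained a criterion for individual designs. In that range Theorem 3 locates the worst-case threshold only to within $1/(k+1)$, and for $\nu\le1/2$ we have only the upper bound. Rank-deficient designs and random hyper-parameters are not covered.

## 7. Technical Details

*Proof of Theorem 1.* That 1 implies 2 was noted in Section 2. The other two implications rest on a second-derivative formula.

Let $\theta=\rho\phi$ and $\tau=\rho^2$. Then $F=H(\theta,\tau)-\theta'X'y+\tau\|y\|^2/2$, where
$$H=\tfrac12\phi'A\phi-\tfrac N2\log\tau+\sum_jP(\phi_j),\qquad\phi=\theta/\sqrt\tau .$$
Consider a line in $(\theta,\tau)$, and denote derivatives along it by dots. At a given point, define
$$a=\dot\tau/(2\tau),\qquad \eta v=\dot\theta/\sqrt\tau-2a\phi .$$
The map from $(\dot\theta,\dot\tau)$ to $(v,a)$ is a linear bijection, and
$$\dot\phi=\eta v+a\phi,\qquad\ddot\phi=-2a\eta v-a^2\phi .$$
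The first two terms of $H$ therefore have second derivatives $\eta^2v'Av$ and $2Na^2$.

If $\phi_j\ne0$ has sign $s_j$, then
$$\phi_j=s_j\eta\frac{1-w_j}{w_j},\qquad P'(\phi_j)=\frac{s_jcw_j}{\eta},\qquad P''(\phi_j)=-\frac{cw_j^2}{\eta^2}.$$
Let $S$ be the set of coordinates that do not vanish identically on the line. Wherever all of them are nonzero,
$$\ddot F=\eta^2v'Av+2Na^2-c\sum_{j\in S}q(w_j,s_jv_j,a),\tag{7.1}$$
with
$$\begin{aligned}q(w,u,a)&=\{wu+(1-w)a\}^2+2awu+(1-w)a^2\\&=(1-w)\,2a^2+w(u^2+2au)-w(1-w)(u-a)^2 .\end{aligned}\tag{7.2}$$

*3 implies 1.* By homogeneity, and by continuity at $a=0$, (3.1) gives
$$\eta^2v'Av+2Na^2\ge c\sum_{j=1}^p\max\{2a^2,\ v_j^2+2|av_j|\}\quad\text{for all }(v,a).$$
For $0<w<1$ and $(u,a)\ne(0,0)$, the second form of (7.2) shows that
$$q(w,u,a)<\max\{2a^2,\ u^2+2|au|\}.$$
Indeed, its last term is negative when $u\ne a$, while $q=(2+w)a^2<3a^2$ when $u=a$.

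If $a\ne0$, each coordinate in $S$ contributes to (7.1) strictly less than its maximum, and each coordinate outside $S$ contributes $0<2a^2$. If $a=0$, then $v_j\ne0$ for some $j$. This $j$ lies in $S$ and again gives strict inequality. Thus $\ddot F>0$ on the line, apart from the finitely many points at which some $\phi_j$ crosses zero. At those points $\dot F$ jumps upward, because $t>0$.

It follows that $F$ is strictly convex in $(\theta,\tau)$. Stationarity is unaffected by this smooth change of variables, so the global minimizer is the only stationary point.

*2 implies 3.* Fix a unit vector $y_0$ orthogonal to the columns of $X$, and restrict to $y=X\hat\beta+\sqrt R\,y_0$. We obtain a continuous choice $\zeta(\hat\beta,R)=(\phi,\rho)$ of global minimizer on $\mathcal D=\mathbb R^p\times(0,\infty)$. Fix $s\in\{-1,1\}^p$, and let
$$\mathcal O=\{(\phi,\rho):\rho>0,\ s_j\phi_j>0\text{ for all }j\},\qquad E=\mathcal O\cap\zeta(\mathcal D).$$
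We show that $E=\mathcal O$.

On $\mathcal O$, put $g_j=P'(\phi_j)$ and $\Psi=\phi'g+g'A^{-1}g$, and define the continuous map
$$T(\phi,\rho)=\Big(\frac{\phi+A^{-1}g}{\rho},\ \frac{N-\Psi}{\rho^2}\Big).$$
By (2.2), a point of $\mathcal O$ is stationary for the data $(\hat\beta,R)$ exactly when $T$ maps it to $(\hat\beta,R)$.

First, $E$ is open. On the open set $\zeta^{-1}(\mathcal O)\subset\mathbb R^{p+1}$, the composition $T\circ\zeta$ is the identity, so $\zeta$ is injective there. By invariance of domain, a continuous injection from an open subset of $\mathbb R^{p+1}$ into $\mathbb R^{p+1}$ has open image (Hatcher (2002), Theorem 2B.3).

Second, $E$ is nonempty. Take $\hat\beta=s$ and let $R\to0$. At $\rho=R^{-1/2}$,
$$F(\rho s,\rho)=-(N-pc)\log\rho+O(1)\to-\infty,$$
since $N>pc$. As $F\ge-N\log\rho$ everywhere, the global minimizer has $\rho\to\infty$. By (2.2), its $\phi$ differs from $\rho s$ by a bounded vector, so it eventually lies in $\mathcal O$.

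Third, $E$ is closed in $\mathcal O$. Each point of $E$ is a minimizer for some data, so (7.1) is nonnegative there in every direction. Choose $a=1$ and $v=A^{-1}g/\eta$. Then
$$\eta^2v'Av=c\sum_jw_js_jv_j=g'A^{-1}g,\qquad c\sum_j(1-w_j)=\phi'g .$$
Applying $x^2\ge2x-1$ to the square in the first form of (7.2) gives
$$c\sum_jq(w_j,s_jv_j,1)\ge4g'A^{-1}g+3\phi'g-pc .$$
Hence $0\le\ddot F\le2N+pc-3\Psi$, and
$$\Psi\le(2N+pc)/3<N\quad\text{on }E.\tag{7.3}$$
Suppose that $e_i\in E$ and $e_i\to e\in\mathcal O$. By (7.3), $T(e)\in\mathcal D$. Then $\zeta(T(e))=\lim\zeta(T(e_i))=\lim e_i=e$, so $e\in E$.

Since $\mathcal O$ is connected, $E=\mathcal O$. Therefore (7.1), with $a=1$, is nonnegative for every sign vector $s$, every $w\in(0,1)^p$, and every $v$. Given $v$, choose $s$ so that $s_jv_j=|v_j|$. Let $w_j\to1$ if $v_j^2+2|v_j|>2$, and $w_j\to0$ otherwise. By (7.2), the limit is (3.1). ∎

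*Proof of Theorem 2.* Rescaling $\beta$ by $\sqrt\lambda$ reduces the claim to $\lambda=1$.

We first check that $P$ is regular. If $0<\phi_1<\phi_2$ and $\phi_2+P'(\phi_2)\le\phi_1+P'(\phi_1)$, then $0\le P'(\phi_2)<P'(\phi_1)$. The product $P'(\phi)\{\phi+P'(\phi)\}$ would then be smaller at $\phi_2$ than at $\phi_1$, contrary to (3.2).

Condition (3.2) now says that $\psi$ is nondecreasing on $(0,\infty)$, so $M(e^u)$ is convex in $u$. Its tangent inequality is
$$M(\tilde x)\ge M(x)+xb(x)\log(\tilde x/x)\qquad\text{whenever }x\tilde x>0.\tag{7.4}$$

Define
$$G(z)=\min_\phi\Big\{\tfrac12(z-\phi)'A(z-\phi)+\sum_jP(\phi_j)\Big\}.$$
The minimand is strictly convex, since $A\succeq I$ and $P$ is regular. Its minimizer is unique and continuous in $z$, so $G$ is continuously differentiable with gradient $g=A(z-\phi)$. The stationary points of $F$ correspond to the critical points of
$$u\mapsto G(e^u\hat\beta)+e^{2u}R/2-Nu.$$
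Since $R>0$, it suffices to prove that $G(e^u\hat\beta)$ is convex in $u$.

Fix $z$, with minimizer $\phi$ and gradient $g$. Put
$$C=I-A^{-1},\qquad d=Cg,\qquad x=z+d=\phi+g .$$
Then $0\preceq C\preceq I$. By the optimality conditions, $\phi_j$ is the minimizer that defines $M(x_j)$, and $g_j=b(x_j)$.

We bound $G$ from below by a separable function. The step is an optimization counterpart of the Gaussian splitting used by Bauerschmidt and Bodineau (2019) and Montanari and Wu (2024). For every vector $h$,
$$h'Ah-\|h+d\|^2+g'Cg=(h-A^{-1}g)'(A-I)(h-A^{-1}g)\ge0 .$$
Taking $h=\tilde z-\tilde\phi$, adding the penalty, and minimizing over $\tilde\phi$ gives
$$G(\tilde z)\ge\sum_jM(\tilde z_j+d_j)-\tfrac12g'Cg .$$
Equality holds at $\tilde z=z$, where both sides equal $\tfrac12g'A^{-1}g+\sum_jP(\phi_j)$.

Now set $\tilde z=e^uz$. Use (7.4) when $x_j\ne0$, and $M\ge M(0)$ when $x_j=0$. For $u$ near zero,
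$$G(e^uz)\ge G(z)+J(u),\qquad J(u)=\sum_{j:\,x_j\ne0}x_jg_j\log\Big\{1+(e^u-1)\frac{z_j}{x_j}\Big\}.$$
Let $\kappa_j=g_j/x_j\in[0,1]$ when $x_j\ne0$. When $x_j=0$ we have $g_j=0$, and we set $\kappa_j=0$. Then $J(0)=0$ and
$$J''(0)=\sum_j\kappa_jz_j(x_j-z_j)=g'd-\sum_j\kappa_jd_j^2\ \ge\ g'(C-C^2)g\ \ge\ 0 .$$

Applying this with $z=e^{u_0}\hat\beta$, we see that at every $u_0$ the function $G(e^u\hat\beta)$ is touched from below by a smooth function with nonnegative second derivative at $u_0$. For any $\varepsilon>0$ and any affine $\ell$, the continuous function $G(e^u\hat\beta)+\varepsilon u^2-\ell(u)$ therefore has no local maximum. Hence $G(e^u\hat\beta)+\varepsilon u^2$ lies below its chords and is convex. Letting $\varepsilon\to0$ completes the proof. ∎
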